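# Many-Fold Approximate Sparse Non-negative Convolution in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The convolution $A_1\star\cdots\star A_r$ of many non-negative vectors is often dense while having only $k$ significant entries. Hashing finds these entries in $\widetilde O(s+rk)$ time, where $s$ is the total number of nonzero input entries. We remove the factor $r$ at the price of a relative error. Let $f$ be the convolution scaled to total mass $1$, and let $\mathrm{tail}_k(f)$ be its mass outside the $k$ largest entries. We give a randomized algorithm that approximates every entry $f_x$ within $\epsilon f_x+\mathrm{tail}_k(f)/k+\zeta$ in
$$\widetilde O(s/\epsilon^2+k/\epsilon+1/\epsilon^4)$$
time. The dependence on $1/\zeta$, on the length of $f$, and on the magnitude of the integer input entries is polylogarithmic.

The proof compresses any number of factors into $\widetilde O(1/\epsilon)$ factors. It rests on a sampler that simulates a sum of independent discrete random variables, with the variance of $m$ independent trials, in $\widetilde O(s+m)$ time. As a second application, for fixed $\epsilon$ we approximate any given tail probability of such an integer-valued sum within a factor $1\pm\epsilon$ in $\widetilde O(s)$ time.

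## 1 Introduction

Non-negative convolution is a basic step in string matching, in subset sum and knapsack problems, and in computing with probability distributions. The Fast Fourier Transform (FFT) takes time near-linear in the length of the output. Sparse convolution algorithms take time near-linear in its number of nonzero entries [CH02, BFN21]. Li, Song and Zhang [LSZ23] asked for the same speed when the output is only *approximately* sparse. They study two factors whose convolution has $k$ entries of size $\Omega(1)$ and all others of size $o(n^{-2})$.

With two factors, this is a special promise. With many factors, approximate sparsity comes for free. Scale $A_1\star\cdots\star A_r$ to a probability vector $f$. Then $f$ is the law of a sum of independent random variables, and such sums concentrate. For example, if every factor is supported in $\{0,\dots,w\}$, then $f$ may have $rw+1$ nonzero entries, but all except $\zeta$ of its mass lies on $O(w\sqrt{r\log(2/\zeta)})$ of them.

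The hashing method extends to this setting with one FFT per factor, for a total of $\widetilde O(s+rk)$ time. Plain sampling pays $r$ operations per sample and needs about $1/c$ samples to see an entry of size $c$. We show that the large entries can be found in time near-linear in $s+k$, however many factors there are.

Our main theorem makes no promise about $f$. To recover the set of large entries exactly, we use the following relaxed form of the promise in [LSZ23].

**Assumption 1.1 (Approximate sparse many-fold convolution).** For a known $c>0$, exactly $k$ entries of $f$ are at least $c$. Every other entry is at most $c/2$, and these other entries sum to at most $kc$.

Our contributions are the following. All algorithms are randomized, and all inputs are non-negative integer vectors.

- We approximate all entries $f_x$ within $\epsilon f_x+\mathrm{tail}_k(f)/k+\zeta$ in $\widetilde O(s/\epsilon^2+k/\epsilon+1/\epsilon^4)$ time (Algorithm 3). Under Assumption 1.1 this finds the $k$ large indices in $\widetilde O(s+k)$ time, with polylogarithmic dependence on $1/c$.
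- We replace $r$ factors by $\widetilde O(1/\epsilon)$ factors of near-linear total size (Algorithm 2). With probability $0.97$, any fixed event of mass at least $\zeta$ keeps its mass up to a factor $1\pm\epsilon$.
- We generate samples of a sum of independent discrete variables, in any commutative monoid, with the variance of $m$ independent trials, using $\widetilde O(s+m)$ operations (Algorithm 1). Direct simulation uses $rm$.
- We approximate $\sum_{x\le T}f_x$, however small it is, within a factor $1\pm\epsilon$ in $\widetilde O(s)\cdot\mathrm{poly}(1/\epsilon)$ time.

Our error on large entries is relative, whereas [LSZ23] asks for additive error $o(1)$. With many factors there is a reason for this. We prove that a polylogarithmic dependence on $1/\epsilon$ would give a near-linear algorithm for exact text-to-pattern Hamming distances.

**Roadmap.** Section 2 reviews earlier work, and Section 3 fixes notation and states the main results. Section 4 gives the sampler. Section 5 reduces the number of factors. Section 6 recovers the large entries, and Section 7 treats tail probabilities. Section 8 concludes.

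## 2 Related Work

**Sparse Convolution.** For two non-negative factors, exact output-sensitive algorithms go back to [CH02], and faster and deterministic versions appear in [BFN21, BFN22, JX24]. Additive approximations of two-fold convolutions are studied in [FJX25, FKN26]. Error measured by the tail of the output is studied for matrix products in [BFN26]. The recovery step in Section 6 uses standard tools: hashing modulo a prime, as in [LSZ23], and location by phases, as in sparse Fourier transforms [HIKP12].

**Many-Fold Convolution.** Bringmann and Nakos [BN21] compute many-fold Boolean convolutions in time almost linear in the input and the *full* support of the output. Randomly partitioning the factors is the basis of Bringmann's subset sum algorithm [Bri17], and Section 5 can be read as a counting version of that idea.

Counting knapsack solutions is the tail probability problem for the factors $1+z^{w_i}$. After [GMW18, FJ25], it was recently solved in almost linear and nearly linear time [CMMZ26, Kna26], and we claim nothing new for that case. The paper [CMMZ26] also estimates threshold probabilities of weighted Bernoulli sums within additive error $\epsilon$ in $\widetilde O(r+1/\epsilon)$ time by Fourier methods. For general discrete summands, Li and Shi [LS14] gave a fully polynomial approximation scheme. For factors with unrestricted supports, we know of no earlier near-linear algorithm for either the large entries or the tail probabilities.

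**Fast Monte Carlo Sampling.** For fair coins, the pairwise independent sample space associated with the Goldreich–Levin theorem [GL89] lets one compute many weighted sums by a single Hadamard transform. Circulant and Toeplitz designs [DKLS15, DGM21] give similar savings for linear forms in identically distributed variables. Our summands may have unrelated laws and large supports.

Our sampler borrows nested scrambling and its Haar analysis from Owen [Owe97]. Its random rematching of blocks resembles Latin supercube sampling [Owe98], and its sharing of partial sums resembles the fast approximate Radon transform [Bra98]. The entropy bound in Lemma 5.2 is a Han–Shearer type inequality (see [BLM13]), used in the spirit of [NZ96].

## 3 Preliminary

**Notations.** We write $[r]=\{1,\dots,r\}$ and $\langle g,F\rangle=\sum_x g_xF(x)$. Vectors are indexed from $0$, and $(A\star B)_x=\sum_aA_aB_{x-a}$.

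**Definition 3.1 (Input).** The input consists of nonzero vectors $A_1,\dots,A_r$ with entries in $\{0,\dots,U\}$, given as lists of nonzero entries. Let $s_i$ be the number of nonzero entries of $A_i$. We set
$$s:=\sum_i s_i,\qquad \mu_i:=A_i/\|A_i\|_1,\qquad f:=\mu_1\star\cdots\star\mu_r .$$
The vector $f$ is supported in $\{0,\dots,n-1\}$, where $n\ge2$. For $G\subseteq[r]$, let $\mu_G$ be the product of the $\mu_i$ with $i\in G$, defined on the product of their supports.

Throughout, $k\ge1$ is an integer and $\epsilon,\zeta,\delta\in(0,1/2]$. The notation $\widetilde O$ hides factors polylogarithmic in $s,k,m,n,U,1/\epsilon,1/\zeta,1/\delta$. We use a word RAM whose word length is logarithmic in these parameters and which can draw a uniform integer from a given range.

Our two main results are as follows.

**Theorem 3.2 (Informal version of Theorem 5.1).** *In $\widetilde O(s/\epsilon^2+1/\epsilon^4)$ time one can compute $\widetilde O(1/\epsilon)$ random non-negative vectors whose convolution $g$ has the following property. For each fixed $F$ with values in $[0,1]$ and $\langle f,F\rangle\ge\zeta$, we have $\langle g,F\rangle=(1\pm\epsilon)\langle f,F\rangle$ with probability at least $0.97$.*

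**Theorem 3.3 (Informal version of Theorem 6.2).** *In $\widetilde O(s/\epsilon^2+k/\epsilon+1/\epsilon^4)$ time one can compute a vector $D$ such that, with probability at least $1-\delta$, every $x$ satisfies $|D_x-f_x|\le\epsilon f_x+\mathrm{tail}_k(f)/k+\zeta$.*

We use the chain rule, convexity, and data processing for the relative entropy $\mathrm{KL}$, with natural logarithms. We also use three classical inequalities; see [BLM13] for the first two.

**Lemma 3.4.** *Let $X_1,\dots,X_r$ be independent.*

- *(Hoeffding.) If each $X_i$ lies in an interval of length $w$, then $\Pr[|\sum_iX_i-\mathbb E\sum_iX_i|\ge t]\le2e^{-2t^2/(rw^2)}$.*
- *(Efron–Stein.) For bounded $F$, we have $\mathrm{Var}\,F(X)\le\sum_i\mathbb E\,\mathrm{Var}[F(X)\mid (X_j)_{j\ne i}]$.*
- *(Maximal inequality.) A non-negative martingale with $M_0=1$ satisfies $\Pr[\max_jM_j>t]\le1/t$.*

## 4 Sampling many sums at once

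In this section, $X_1,\dots,X_r$ are independent and take values in a commutative monoid. The variable $X_i$ has $s_i$ values, with probabilities proportional to given word-size integers. Write $X_i=q_i(\xi_i)$, where $\xi_i$ is uniform in $[0,1)$ and $q_i$ is constant on each of $s_i$ half-open intervals, called its *pieces*.

We place the variables at random leaves of a tree. The number of samples doubles at each level, and each doubling reveals one more binary digit of every $\xi_i$. For a given variable, only a few samples need that digit.

**Definition 4.1 (The random array).** Let $L=2^\ell$. Take a complete binary tree of height $\ell$, and give each node of height $d$ a set of $2^d$ *slots*. All choices below are independent.

1. For each non-root node $v$, choose a uniformly random two-to-one map $\phi_v$ from the slots of its parent to the slots of $v$. By composition, each root slot has an *image* at every node.
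2. Each variable $i$ chooses a uniformly random leaf and assigns $[0,1)$ to its single slot.
3. Variable $i$ then walks to the root. If a slot of $v$ has interval $I$, its two preimages under $\phi_v$ receive the two halves of $I$. A fresh fair coin decides the order.
4. For each root slot $t$, choose $\xi_i(t)$ uniformly from the interval that $i$ assigned to $t$.

Set $X(t):=(q_i(\xi_i(t)))_{i\in[r]}$, and let $S(t)$ be the sum of its coordinates.

Given the maps $\phi_v$, the arrays $(\xi_i(t))_t$ are independent over $i$, and each $\xi_i(t)$ is uniform. Hence each $X(t)$ has exactly the law of $(X_1,\dots,X_r)$.

Call a slot *closed* for $i$ if its interval lies inside one piece of $q_i$, and *open* otherwise.

> **Algorithm 1: SampleSums$(X_1,\dots,X_r;\,m)$**
> 1. Take the least $\ell$ with $L=2^\ell\ge m(\ell+1)$. Draw the maps $\phi_v$. Give every slot an accumulator equal to $0$.
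> 2. For each $i$, draw its leaf and walk to the root, splitting only open slots. When the walk reaches a closed slot, add the value of $q_i$ on its interval to its accumulator. At an open root slot $t$, draw $q_i(\xi_i(t))$ and add it.
> 3. Process the internal nodes $u$ bottom-up. To the accumulator of each slot $t$ of $u$, add those of $\phi_v(t)$ and $\phi_{v'}(t)$, where $v,v'$ are the children of $u$.
> 4. Return the $L$ accumulators of the root.

**Lemma 4.2.** *Algorithm 1 returns $(S(t))_t$ using $O((s+L)(\ell+1))$ monoid additions and word operations.*

*Proof.* Fix a root slot $t$ and a variable $i$. Along the path of $i$, the images of $t$ carry nested intervals. Step 2 adds $q_i(\xi_i(t))$ at exactly one of these images: the lowest closed one, or $t$ itself if none is closed. Step 3 sums these contributions over the images of $t$ at all nodes, which gives $S(t)$.

An open interval contains a boundary between pieces in its interior. So each node has at most $s_i-1$ open slots for $i$, and the walk costs $O(s_i(\ell+1))$. If the probabilities of $X_i$ have common denominator $Q$, then the draw at an open root slot needs just one uniform integer in $\{0,\dots,Q-1\}$. Steps 1 and 3 are linear in the total number of slots, which is $(\ell+1)L$. ∎

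We now analyze the variance. For a dyadic interval $I$ of length $2^{-d}$, the Haar function of *depth* $d$ equals $2^{d/2}$ on the left half of $I$, equals $-2^{d/2}$ on the right half, and vanishes elsewhere. Together with the constant $1$, these functions form an orthonormal basis of $L^2[0,1)$.

For a leaf $x$ and root slots $t\ne t'$, let $h$ be the largest height at which $t$ and $t'$ have the same image on the path to $x$. For $t=t'$, put $h=\infty$. Define
$$\sigma_d(x;t,t'):=\begin{cases}1&d<h,\\-1&d=h,\\0&d>h,\end{cases}\qquad\quad \rho_d(t,t'):=\frac1L\sum_x\sigma_d(x;t,t').$$
Both depend only on the maps $\phi_v$. If $d\ge\ell$, then $\sigma_d=\mathbf 1\{t=t'\}$. A slot at height $d$ is the image of $2^{\ell-d}$ root slots, so for $d<\ell$,
$$\sum_{t'}\sigma_d(x;t,t')=0,\qquad \sum_{t'}\sigma_d(x;t,t')^2=2^{\ell-d}.\tag{1}$$

**Lemma 4.3.** *Condition on the maps and on the leaf $x$ of variable $i$. For basis functions $\psi,\psi'$, the expectation $\mathbb E[\psi(\xi_i(t))\psi'(\xi_i(t'))]$ is $0$ if $\psi\ne\psi'$. It is $\sigma_d(x;t,t')$ if $\psi=\psi'$ has depth $d$.*

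*Proof.* For $t=t'$ this is orthonormality. Otherwise, the two numbers share $h$ uniform digits, then have opposite uniform digits, and then have independent uniform digits. Give the constant function depth $-1$.

- Suppose the depths differ, and let $d$ be the larger one. Flipping digit $d+1$ of both numbers preserves their joint law and negates the product.
- Suppose $\psi\neq\psi'$ both have depth $d$. The product vanishes unless $h<d$. In that case, flipping digit $d+1$ of one number preserves the law and negates the product.
- Suppose $\psi=\psi'$ has depth $d$. If $h<d$, the product vanishes. Otherwise both numbers lie in the support with probability $2^{-d}$. The product is then $2^d$ if $h>d$ and $-2^d$ if $h=d$. ∎

The next lemma is where the random leaves matter.

**Lemma 4.4.** *For every $d\ge0$ and every $t$, we have $\mathbb E\sum_{t'}\rho_d(t,t')^2\le\ell+1$.*

*Proof.* For $d\ge\ell$ the sum is $1$, so let $d<\ell$. The quantity equals the expectation of
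$$\Gamma:=\sum_{t'}\sigma_d(x;t,t')\,\sigma_d(x';t,t'),$$
where $x,x'$ are independent uniform leaves. Let $v$ be their lowest common ancestor, and let $a$ be its height.

**Case 1: $a\le d$.** This has probability $2^{d-\ell}$. The two paths agree down to height $d$, so $\Gamma=2^{\ell-d}$ by Eq. (1). This case contributes $1$.

**Case 2: $a>d$.** A given value of $a$ has probability $2^{a-1-\ell}$. Condition on $x,x'$ and on the maps from the root down to $v$. The $2^{\ell-a}$ slots $t'$ that have the same image as $t$ at $v$ contribute $1$ each.

For any other $t'$, the two factors are independent, because they use disjoint sets of maps. The law of those maps is invariant under permuting the slots of $v$. So each factor has the same mean for all $2^a-1$ other slots of $v$, and by Eq. (1) this mean is $-1/(2^a-1)$. Therefore
$$\mathbb E[\Gamma\mid a]=2^{\ell-a}\Big(1+\frac1{2^a-1}\Big)\le2^{\ell-a+1}.$$
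Each of the $\ell-d$ values of $a$ thus contributes at most $1$. ∎

**Theorem 4.5 (Sampling sums).** *For every $m\ge1$, Algorithm 1 computes the coordinate sums of $L=O(m\log 2m)$ random tuples $X(t)$ using $O((s+L)\log 2L)$ operations. Each tuple has the law of $X=(X_1,\dots,X_r)$, and every real function $F$ of the tuple satisfies*
$$\mathrm{Var}\Big[\frac1L\sum_tF(X(t))\Big]\le\frac{\mathrm{Var}\,F(X)}{m}.$$

*Proof.* Only the variance bound remains. Regard $F$ as a function on $[0,1)^r$, and write $\overline F=\frac1L\sum_tF(\xi(t))$. Each $\xi(t)$ is uniform, so the map $F\mapsto\overline F$ is continuous in $L^2$.

Expand $F$ in the orthonormal basis of products $\Psi=\prod_i\psi_i(\xi_i)$. By Lemma 4.3 and the conditional independence over $i$, the averages $\overline\Psi$ are pairwise orthogonal. It therefore suffices to prove $\mathbb E\overline\Psi^2\le(\ell+1)/L$ for $\Psi\ne1$.

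If the non-constant factors of $\Psi$ have depths $d_1,\dots,d_p$, then
$$\mathbb E\overline\Psi^2=\frac1{L^2}\sum_{t}\ \mathbb E\sum_{t'}\prod_{j=1}^p\rho_{d_j}(t,t').$$
For $p=1$, the inner sum is $0$ or $1$. For $p\ge2$, the product is at most $(\rho_{d_1}^2+\rho_{d_2}^2)/2$ because $|\rho_d|\le1$, and Lemma 4.4 applies. ∎

## 5 Reducing the number of factors

Theorem 4.5 alone needs $m\approx1/\zeta$ to see an event of mass $\zeta$. In this section we make the dependence on $1/\zeta$ polylogarithmic. We sample separately inside random groups of variables and then convolve the results.

**Theorem 5.1 (Formal version of Theorem 3.2).** *Given an input as in Definition 3.1, Algorithm 2 runs in $\widetilde O(s/\epsilon^2+1/\epsilon^4)$ time. It lists $J=\widetilde O(1/\epsilon)$ non-negative vectors whose convolution $g=B_1\star\cdots\star B_J$ satisfies the following.*

- *$\mathbb E g_x\le f_x$ for every $x$.*
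- *For each fixed $F:\mathbb Z\to[0,1]$ with $\langle f,F\rangle\ge\zeta$,*
$$\Pr\big[\,|\langle g,F\rangle-\langle f,F\rangle|\le\epsilon\langle f,F\rangle\,\big]\ge0.97 .$$

*Proof.* Combine Lemma 5.4 and Lemma 5.5 below. ∎

Let $C=10^8$, and set
$$\Lambda:=\lceil\ln(200/\zeta)\rceil,\quad R:=\lceil\ln(100r)\rceil,\quad \frac1\gamma:=\Big\lceil\frac{CR\Lambda^2}{\epsilon}\Big\rceil,\quad K:=\Big\lceil\frac{CR\Lambda}{\epsilon^2}\Big\rceil,\quad J:=\frac R\gamma .$$

Inside a nonempty group $G$ we make rare values more likely. Let $s_G=\sum_{i\in G}s_i$. For $i\in G$ and $a$ in the support of $\mu_i$, let $\kappa_i(a)$ be the least integer $\kappa\ge0$ with $2^\kappa\mu_i(a)\ge1/s_G$. Define
$$z_i:=\sum_a2^{\kappa_i(a)}\mu_i(a),\qquad \nu_i(a):=2^{\kappa_i(a)}\mu_i(a)/z_i .$$
Since $1\le z_i\le1+2s_i/s_G$, we have $\prod_{i\in G}z_i\le e^2<8$. The importance weight therefore satisfies
$$w(x):=\frac{\mu_G(x)}{\nu_G(x)}=2^{-\sum_{i\in G}\kappa_i(x_i)}\prod_{i\in G}z_i\ \le\ 8\min\Big\{1,\ s_G\min_{i\in G}\mu_i(x_i)\Big\}.\tag{2}$$

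> **Algorithm 2: Compress$(\mu_1,\dots,\mu_r;\,\epsilon,\zeta)$**
> 1. Set $V_0\leftarrow[r]$.
> 2. For $j=1,\dots,J$:
>    - Put each $i\in V_{j-1}$ into $G=G_j$ independently with probability $\gamma$. Set $V_j\leftarrow V_{j-1}\setminus G$.
>    - If $G=\emptyset$, let $B_j$ be the unit mass at $0$.
>    - Otherwise run Algorithm 1 with $m=K(s_G+1/\gamma)$ on the $\mathbb Z^2$-valued variables $(X_i,\kappa_i(X_i))$, where $X_i\sim\nu_i$ and $i\in G$. For each $t$, add mass $w(X(t))/L$ to $B_j$ at position $\sum_{i\in G}X_i(t)$.
> 3. If $V_J\ne\emptyset$, replace $B_1$ by the zero vector. Return $B_1,\dots,B_J$.

The second coordinate of each sum determines its weight, so the tuples $X(t)$ are never written down. For the analysis, let $\widehat\mu_G$ be the measure that puts mass $w(X(t))/L$ on $X(t)$ for each $t$, and let $\widehat\mu_\emptyset=\mu_\emptyset$. For fixed nonempty $G$ and any function $H$, Theorem 4.5 gives
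$$\mathbb E\langle\widehat\mu_G,H\rangle=\langle\mu_G,H\rangle,\qquad \mathrm{Var}\langle\widehat\mu_G,H\rangle\le\frac{\langle\mu_G,wH^2\rangle}{K(s_G+1/\gamma)}.\tag{3}$$

The next lemma is the key step. Conditioning on a rare event can make some value of one variable in a group far more likely, and the weights in Eq. (2) pay for this. A second such increase inside the same group has probability quadratic in $\gamma$.

**Lemma 5.2 (Two large increases are rare).** *Let $V\subseteq[r]$, and let $\pi$ be a distribution with $\pi\le e^\Lambda\mu_V$ pointwise. Let $X\sim\pi$. Independently, let $G$ contain each $i\in V$ independently with probability $\gamma$. Write $\pi_G$ for the marginal of $\pi$ on $G$, and put $H_G:=\pi_G/\mu_G$. Then*
$$\Pr[H_G(X_G)>2]\le6\gamma\Lambda,\qquad \Pr\Big[H_G(X_G)>\frac4{\min_{i\in G}\mu_i(X_i)}\Big]\le(6\gamma\Lambda)^2,$$
*where an empty minimum is $1$.*

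*Proof.* Number the elements of $V$ as $1,\dots,v$. For fixed $G$,
$$\mathrm{KL}(\pi_G\|\mu_G)=\sum_{i\in G}\mathbb E\,\mathrm{KL}\big(\pi_i(\cdot\mid X_{G\cap[i-1]})\,\|\,\mu_i\big)\le\sum_{i\in G}\mathbb E\,\mathrm{KL}\big(\pi_i(\cdot\mid X_{[i-1]})\,\|\,\mu_i\big),$$
where the first step is the chain rule and the second is convexity. The terms on the right do not depend on $G$, and their sum over all $i\in V$ is $\mathrm{KL}(\pi\|\mu_V)\le\Lambda$. Hence
$$\mathbb E_G\,\mathrm{KL}(\pi_G\|\mu_G)\le\gamma\Lambda.\tag{4}$$

Let $Y_j=H_{G\cap[j]}(X_{G\cap[j]})$, so that $Y_0=1$. For fixed $G$, let $p$ and $q$ be the probabilities of the event $\max_jY_j>2$ under $\pi_G$ and $\mu_G$. Split this event according to the first $j$ with $Y_j>2$. Each part is determined by the coordinates in $G\cap[j]$, and on it the likelihood ratio of those coordinates exceeds $2$. So $p\ge2q$. If $p>0$, then
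$$\mathrm{KL}(\pi_G\|\mu_G)\ge p\ln\frac pq+(1-p)\ln\frac{1-p}{1-q}\ge p\ln\frac pq-p+q\ge p\Big(\ln2-\frac12\Big)\ge\frac p6 .$$
Here the first step is data processing, the second uses $a\ln(a/b)\ge a-b$, and the third holds because $\ln u-1+1/u$ increases for $u\ge1$. With Eq. (4) we get
$$\Pr[\max_jY_j>2]\le6\gamma\Lambda,\tag{5}$$
which implies the first claim.

For the second claim, suppose $j$ is the first index with $Y_j>2$. Then $j\in G$, and
$$Y_j=Y_{j-1}\cdot\frac{\pi_j(X_j\mid X_{G\cap[j-1]})}{\mu_j(X_j)}\le\frac2{\mu_j(X_j)} .$$
Condition on $G\cap[j]$ and $X_{G\cap[j]}$, which determine that $j$ is the first such index. Let $V'=\{j+1,\dots,v\}$. The conditional law $\pi'$ of $X_{V'}$ satisfies
$$\pi'\le e^\Lambda\mu_{V'}/Y_j\le e^\Lambda\mu_{V'}.$$
The set $G\cap V'$ is still an independent random subset of rate $\gamma$, and $Y_v/Y_j$ is its likelihood ratio for $\pi'$. By the first claim, $Y_v/Y_j>2$ has conditional probability at most $6\gamma\Lambda$.

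The event in the second claim requires both that $j$ exists and that $Y_v/Y_j>2$. Multiplying by Eq. (5) finishes the proof. ∎

**Lemma 5.3 (Error of one round).** *In the setting of Lemma 5.2, draw $G$ and then $\widehat\mu_G$. Then $\langle\widehat\mu_G,H_G\rangle=1+\alpha+\beta$, where*
$$\mathbb E\alpha=0,\qquad\mathbb E\alpha^2\le208\gamma\Lambda/K,\qquad\mathbb E|\beta|\le72\gamma^2\Lambda^2 .$$

*Proof.* Write $H_G=H'+H''$. Here $H'$ keeps the values with $H_G(x)\le4/\min_{i\in G}\mu_i(x_i)$, and $H''$ keeps the others. Set
$$\alpha=\langle\widehat\mu_G-\mu_G,H'\rangle,\qquad \beta=\langle\widehat\mu_G-\mu_G,H''\rangle .$$
Both vanish if $G=\emptyset$. The identity holds because $\langle\mu_G,H_G\rangle=1$, and $\mathbb E\alpha=0$ by Eq. (3). By Lemma 5.2,
$$\mathbb E|\beta|\le2\,\mathbb E\langle\mu_G,H''\rangle\le2(6\gamma\Lambda)^2 .$$

By Eq. (2), we have $wH'\le16$ where $H_G\le2$, and $wH'\le32s_G$ everywhere. Thus
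$$\langle\mu_G,wH'^2\rangle=\langle\pi_G,wH'\rangle\le16+32s_G\,\pi_G(H_G>2).$$
Eq. (3) now gives $\mathbb E[\alpha^2\mid G]\le(16\gamma+32\pi_G(H_G>2))/K$. Average over $G$, using Lemma 5.2 and $\Lambda\ge1$. ∎

**Lemma 5.4 (Correctness of Algorithm 2).** *The vector $g$ has both properties stated in Theorem 5.1.*

*Proof.* Consider the measures on full tuples
$$Q_j:=\widehat\mu_{G_1}\otimes\cdots\otimes\widehat\mu_{G_j}\otimes\mu_{V_j}.$$
By Eq. (3), they form a martingale at every tuple, starting from $Q_0=\mu_{[r]}$. If $V_J=\emptyset$, then $g$ is the image of $Q_J$ under summation of coordinates. Otherwise $g=0$. This proves $\mathbb Eg_x\le f_x$.

Now regard $F$ as a function of the tuple, and put $p=\langle f,F\rangle\ge\zeta$. Let $Z_j=\langle Q_j,F\rangle/p$, and let $M_j$ be the total mass of $Q_j$. Let $\tau$ be the first $j$ with $|Z_j-1|>\epsilon$ or $M_j>100$, and let $\tau=J$ if there is none.

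Condition on the first $j-1$ rounds, and suppose $j\le\tau$. Let $\pi$ be the marginal on $V_{j-1}$ of the distribution $FQ_{j-1}/(pZ_{j-1})$. Since $F\le1$,
$$\pi\le\frac{M_{j-1}}{pZ_{j-1}}\,\mu_{V_{j-1}}\le\frac{200}{\zeta}\,\mu_{V_{j-1}}\le e^\Lambda\mu_{V_{j-1}} .$$
Round $j$ replaces $\mu_{G_j}$ by $\widehat\mu_{G_j}$, so $Z_j=Z_{j-1}\langle\widehat\mu_{G_j},H_{G_j}\rangle$. Lemma 5.3 gives
$$Z_\tau-1=\sum_{j\le\tau}Z_{j-1}\alpha_j+\sum_{j\le\tau}Z_{j-1}\beta_j .$$
The first sum consists of martingale differences, and $Z_{j-1}\le3/2$ for $j\le\tau$. Since $J\gamma=R$,
$$\mathbb E|Z_\tau-1|\le\sqrt{468R\Lambda/K}+108R\gamma\Lambda^2\le\epsilon/100 .$$

Each of the following events has probability at most $0.01$:

- $|Z_\tau-1|>\epsilon$, by Markov's inequality;
- $\max_jM_j>100$, by the maximal inequality;
- $V_J\ne\emptyset$, because $r(1-\gamma)^J\le re^{-R}$.

If none occurs, then $\tau=J$ and $\langle g,F\rangle=pZ_J=(1\pm\epsilon)p$. ∎

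**Lemma 5.5 (Time complexity of Algorithm 2).** *The running time and the total output size are $\widetilde O(s/\epsilon^2+1/\epsilon^4)$.*

*Proof.* Drawing the groups takes $O(rJ)=\widetilde O(s/\epsilon)$ time. The groups are disjoint, so the parameters $m$ sum to at most
$$K(s+J/\gamma)=\widetilde O(s/\epsilon^2+1/\epsilon^4).$$
Each $\nu_i$ is proportional to the word-size integers $2^{\kappa_i(a)}(A_i)_a$, so Theorem 4.5 applies. We store $B_j$ exactly, as a list of positions and exponents together with $L$ and the numbers $z_i$. All its entries can be evaluated to $\widetilde O(1)$ significant bits within the same time bound. ∎

## 6 Approximate sparse non-negative convolution with many factors

After compression, one FFT per factor is affordable. We now hash the compressed convolution and read one index from each bucket. Write $\mathbf e(y)=\exp(2\pi\sqrt{-1}\,y)$.

> **Algorithm 3: ManyFoldSparseConvolution$(\mu_1,\dots,\mu_r;\,k,\epsilon,\zeta,\delta)$**
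>
> Repeat Steps 1–4 independently $\Theta(\log(n/\delta))$ times. Return the entrywise median $D$ of the resulting vectors $D'$.
> 1. Run Algorithm 2 with parameters $\epsilon$ and $\zeta/200$. This defines $g=B_1\star\cdots\star B_J$.
> 2. Choose $p$ uniformly among the first $\lceil100k\log_2n\rceil$ primes.
> 3. For $u=0,\dots,\lceil\log_2n\rceil$ and all residues $b$ modulo $p$, compute
> $$Y_u(b)=\sum_{y\equiv b}g_y\,\mathbf e(y/2^u).$$
> To do so, multiply each entry $(B_j)_y$ by $\mathbf e(y/2^u)$, fold modulo $p$, and take the cyclic convolution of the $J$ results.
> 4. Set $D'\leftarrow0$. For each $b$, start from $x\leftarrow0$. For $u=1,\dots,\lceil\log_2n\rceil$, add $2^{u-1}$ to $x$ if $\mathrm{Re}\,(Y_u(b)\,\mathbf e(-x/2^u))<0$. If the final $x$ satisfies $x\equiv b\pmod p$ and $x<n$, set $D'_x\leftarrow Y_0(b)$.

We implement Step 3 by scaling each $B_j$ to $\ell_1$ norm $1$ and keeping the product of the norms, which is $\|g\|_1$, in floating point. (If $g=0$, we set $D'=0$.) All vectors being convolved then have $\ell_1$ norm at most $1$, so rounding errors accumulate additively. Whenever $\|g\|_1\le100$, numbers of $\widetilde O(1)$ bits give every real quantity in Step 4 within $\zeta/2$.

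**Lemma 6.1.** *For each fixed $x\in\{0,\dots,n-1\}$, one repetition satisfies*
$$|D'_x-f_x|\le\epsilon f_x+\mathrm{tail}_k(f)/k+\zeta$$
*with probability at least $0.94$.*

*Proof.* If $f_x\ge\zeta/200$, apply Theorem 5.1 to the indicator of $x$. Otherwise, Markov's inequality gives $g_x\le\zeta/2$ with probability at least $0.99$. In both cases,
$$|g_x-f_x|\le\epsilon f_x+\zeta/2\tag{6}$$
with probability at least $0.97$. Also $\|g\|_1\le100$ with probability at least $0.99$.

Let $\eta$ be the sum of $g_y$ over all $y\ne x$ with $y\equiv x\pmod p$. A nonzero integer of absolute value below $n$ has at most $\log_2n$ prime divisors. So each $y\ne x$ collides with $x$ with probability at most $1/(100k)$, independently of $g$.

With probability at least $0.99$, none of the $k$ largest entries of $f$, other than $x$ itself, collides with $x$. The remaining indices contribute at most $\mathrm{tail}_k(f)/(100k)$ to $\eta$ in expectation, since $\mathbb Eg_y\le f_y$. Hence $\eta\le\mathrm{tail}_k(f)/k$ with probability at least $0.98$.

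Assume all these events, and consider the bucket $b=x\bmod p$. If the first $u-1$ bits of $x$ have been decoded correctly, the next test sees $\pm g_x$ up to an error of $\eta+\zeta/2$. The sign is negative exactly when the next bit is $1$.

So the bucket decodes to $x$ whenever $g_x>\eta+\zeta/2$. If it decodes to $x$, then $|D'_x-g_x|\le\eta+\zeta/2$. If it does not, then $D'_x=0$ and $g_x\le\eta+\zeta/2$, so the same bound holds. Adding Eq. (6) proves the lemma. ∎

**Theorem 6.2 (Formal version of Theorem 3.3).** *Given an input as in Definition 3.1, Algorithm 3 runs in time*
$$\widetilde O(s/\epsilon^2+k/\epsilon+1/\epsilon^4)$$
*and returns a vector $D$ with $\widetilde O(k)$ nonzero entries. With probability at least $1-\delta$,*
$$|D_x-f_x|\le\epsilon f_x+\frac{\mathrm{tail}_k(f)}k+\zeta\qquad\text{for all }x .$$

*Proof.* By Lemma 6.1 and Hoeffding's inequality, the median fails at a given $x$ with probability at most $\delta/n$. Take a union bound over $x$.

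The cost of one repetition is as follows.

- Step 1 and the folding in Step 3 take $\widetilde O(s/\epsilon^2+1/\epsilon^4)$ time by Lemma 5.5.
- We have $p=\widetilde O(k)$, so sieving the primes and Step 4 take $\widetilde O(k)$ time.
- The cyclic convolutions take $\widetilde O(Jp)=\widetilde O(k/\epsilon)$ time.

Each $D'$ has at most $p$ nonzero entries. So the medians take $\widetilde O(k)$ time, and $D$ has $\widetilde O(k)$ nonzero entries. ∎

**Corollary 6.3.** *Suppose Assumption 1.1 holds and $\epsilon\le1/4$. With probability at least $1-\delta$, one can find exactly the $k$ large indices, and their values within a factor $1\pm\epsilon$, in $\widetilde O((s+k)/\epsilon^2+1/\epsilon^4)\cdot\mathrm{polylog}(2/c)$ time.*

*Proof.* Apply Theorem 6.2 with $(\lceil4k/\epsilon\rceil,\ \epsilon/2,\ \epsilon c/4)$ in place of $(k,\epsilon,\zeta)$. The error at $x$ is at most $\epsilon(f_x+c)/2$. A large entry therefore has relative error at most $\epsilon$, and $D_x\ge3c/4$. Any other entry has $D_x\le11c/16$. Keep the entries with $D_x\ge3c/4$. ∎

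We next explain the relative error. Given a text of length $N$ and a pattern of length at most $N$, the text-to-pattern Hamming distances problem asks for the number of mismatches at every alignment. The classical $\widetilde O(N^{3/2})$ bound [Abr87] was improved by a polynomial factor only recently [Ham26], and no near-linear algorithm is known.

**Proposition 6.4.** *Suppose the guarantee of Theorem 6.2 can be achieved in $\widetilde O(s+k)$ time, that is, with polylogarithmic dependence on $1/\epsilon$. Then exact text-to-pattern Hamming distances can be computed in randomized $\widetilde O(N)$ time.*

*Proof.* Index both strings from $0$, and let $Q=100N^3$. For each symbol $a$ that occurs, take the coefficient vector of
$$A_a(z)=Q+\sum_{i:\ \mathrm{text}[i]=a}z^{N+i}+\sum_{j:\ \mathrm{pattern}[j]=a}z^{5N-j}.$$
Then $s\le4N$. Expand $\prod_a(A_a/Q)=Zf$, where $Z\in[1,2]$ is easily computed to high precision.

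Terms with at least three non-constant monomials have total mass at most $(2N/Q)^3=0.08/Q^2$. All other terms have degree at most $10N$. For an alignment $0\le t<N$, such a term has degree $6N+t$ exactly when it pairs a text position $j+t$ with pattern position $j$. These positions must come from different factors, so they hold different symbols.

Hence $ZQ^2f_{6N+t}$ is the Hamming distance at $t$ plus at most $0.08$. Take $k=10N+1$, $\epsilon=1/(10N)$ and $\zeta=1/(20Q^2)$. Then $ZQ^2\,\mathrm{tail}_k(f)\le0.08$, and $ZQ^2D_{6N+t}$ is within $0.4$ of the distance. Rounding recovers it. ∎

## 7 Approximating tail probabilities

Theorem 5.1 preserves events as well as single entries. Combined with exponential tilting, it handles tail probabilities with no lower bound on their size.

**Theorem 7.1.** *Given an input as in Definition 3.1 and an integer $T$, let $P=\sum_{x\le T}f_x$. In $\widetilde O(s)\cdot\mathrm{poly}(1/\epsilon)$ time one can compute a floating-point number that is $(1\pm\epsilon)P$ with probability at least $2/3$.*

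*Proof.* Shift the factors and $T$ so that every support has minimum $0$. We may assume $0\le T<n$. Every nonzero $\mu_i(a)$ is at least $\theta:=1/(sU)$. For $\lambda\ge0$, define
$$\mu_i^\lambda(a)=\mu_i(a)e^{-\lambda a}/c_i,\qquad F(y)=e^{-\lambda(T-y)}\mathbf 1\{y\le T\},$$
where $c_i$ is the normalizing constant. Let $S=\sum_iX_i$ with independent $X_i\sim\mu_i^\lambda$. Put $q=\mathbb EF(S)$ and $u(\lambda)=\Pr[S\le T]$. Then
$$P=q\,e^{\lambda T}\prod_ic_i .$$

**Step 1: choosing $\lambda$.** The function $u$ is $n$-Lipschitz, since $u'=-\mathrm{Cov}(\mathbf 1\{S\le T\},S)$. At $\lambda=\ln(10r/\theta)$ we have $u\ge0.9$, because $\Pr[X_i\neq0]\le e^{-\lambda}/\theta$. Plain sampling estimates any value of $u$ within $0.05$, with high probability, in $\widetilde O(s)$ time.

If the estimate at $0$ is at least $0.4$, take $\lambda=0$. Then $q\ge0.35$. Otherwise bisect until an estimate lies in $[0.4,0.6]$. The two endpoints always have $u<0.45$ and $u>0.55$, so the search ends after $\widetilde O(1)$ steps with $u(1-u)\ge1/5$.

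**Step 2: $q\ge\theta/(5r)$.** Only the bisection case needs proof. Fix all variables except $X_i$, and let $t=T-\sum_{j\ne i}X_j$. If $t<0$, the conditional variance of $\mathbf 1\{S\le T\}$ is zero. Otherwise it is at most $\Pr[X_i>t]\le e^{-\lambda t}/c_i$, while the conditional mean of $F(S)$ is
$$\frac{e^{-\lambda t}}{c_i}\sum_{a\le t}\mu_i(a)\ge\frac{\theta e^{-\lambda t}}{c_i}.$$
The Efron–Stein inequality gives $1/5\le u(1-u)\le rq/\theta$.

**Step 3: compression.** Approximate the tilted probabilities from below by multiples of $2^{-b}$ and renormalize. Here $b=O(\log(sU/\epsilon))$ is chosen so that the total variation error is at most $\epsilon\theta/(5r)$. This changes $q$ by a factor $1\pm\epsilon$. Run Algorithm 2 on the rounded distributions with $\zeta=\theta/(10r)$. With probability at least $0.97$, we get $\langle g,F\rangle=(1\pm\epsilon)^2q$.

Put $(B'_j)_y=(B_j)_ye^{\lambda y}$. Then $e^{\lambda T}\langle g,F\rangle$ is the prefix sum of $B'_1\star\cdots\star B'_J$ up to $T$.

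Define the *spread* of a nonzero non-negative vector as the logarithm of the ratio of its total mass to its first nonzero entry. We claim that with probability at least $0.99$, every $B'_j$ has spread $\widetilde O(\sqrt r)$. Each sample in Algorithm 2 has the product law $\nu_G$, so we can take a union bound over the samples using the following two facts.

- Two surviving values $a,a'$ of one variable have tilted probability at least $2^{-b}$, so $\lambda|a-a'|\le\ln(2^b/\theta)$. By Hoeffding's inequality, $\lambda$ times the sampled sum is within $\widetilde O(\sqrt r)$ of its mean with high probability.
- We have $\sum_{i\in G}\nu_i(\kappa_i>0)\le2$. So at least $j$ coordinates have $\kappa_i>0$ with probability at most $2^j/j!$. Since $\kappa_i\le b$, the weight lies in $[2^{-\widetilde O(1)},8]$ with high probability.

**Step 4: the prefix sum.** We use the sparsification of prefix sums from [GMW18]. Let $\epsilon'=\epsilon/(4J)$. To *sparsify* a vector, group its nonzero positions by which interval $[(1+\epsilon')^j,(1+\epsilon')^{j+1})$ contains their prefix sum. Then move the mass of each group to its first position.

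This multiplies every prefix sum by a factor in $[1,1+\epsilon']$, and the same remains true after convolution with any non-negative vector. It does not increase the spread, and it leaves $O(1+\text{spread}/\epsilon')$ nonzero entries.

Sparsify each $B'_j$. Convolve the results one at a time by enumerating pairs, and sparsify after each product. Spreads add under convolution, so every sparsified vector has $\widetilde O(\sqrt r)\cdot\mathrm{poly}(1/\epsilon)$ entries. The total time is $\widetilde O(s)\cdot\mathrm{poly}(1/\epsilon)$, and the error factor is at most $(1+\epsilon')^{2J}\le1+\epsilon$.

All numbers are non-negative, so floating-point arithmetic with $\widetilde O(1)$ bits suffices. Multiply the resulting prefix sum by $\prod_ic_i$, and rescale $\epsilon$ by a constant. ∎

## 8 Conclusion

For fixed relative error, the large entries of a non-negative convolution can be found in $\widetilde O(s+k)$ time for any number of factors, with polylogarithmic dependence on the additive floor $\zeta$. The same compression gives near-linear approximation of tail probabilities for general discrete summands.

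Three questions remain. We have not optimized the dependence on $\epsilon$, although Proposition 6.4 is an obstacle to making it polylogarithmic. Our algorithms are randomized, and we do not know a deterministic counterpart. Finally, the samples of Theorem 4.5 are not independent, and we do not know whether $m$ independent samples of an integer-valued sum can be generated in $\widetilde O(s+m)$ time.
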